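\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Ng}{N_{\mathrm{grid}}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Vol}{Vol}

\begin{document}

\title{A One-Point Proof of the Error Bound for the Monte Carlo--Type Neural Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Monte Carlo-type Neural Operator (MCNO) of Choutri, Chauhan, Mazhar and Jabari replaces a kernel integral by an average over random grid points. Their main theorem bounds the resulting error uniformly over the domain, with high probability. We give a short proof that evaluates the error at one additional random point and applies Hoeffding's inequality once. It needs no $\epsilon$-net, covering number, union bound or implicit choice of threshold. The original statement requires a correction: two examples show that it fails for some admissible choices of its constants. Our bound holds for every admissible choice, under the original assumptions alone. It yields the original inequality for all grids, sample sizes and confidence levels once two constants are enlarged, as those assumptions permit. It also recovers, with no enlargement, what the original argument gives when its unstated hypothesis is granted.
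\end{abstract}

\section{Introduction}

Neural operators learn maps between function spaces, such as the solution map of a partial differential equation, by alternating pointwise operations with kernel integrals~\cite{kovachki}. In a computation each integral becomes a finite sum, and one would like the sum to be accurate at all points of the domain at once.

The Fourier Neural Operator~\cite{fno} evaluates these integrals spectrally, while the Graph Neural Operator~\cite{gno} averages over sampled nodes. The Monte Carlo-type Neural Operator (MCNO) of Choutri, Chauhan, Mazhar and Jabari~\cite{mcno} averages over a single random sample from a grid. Its error bound~\cite[Theorem~III.2]{mcno} is the subject of this paper. The argument given there estimates a Riemann sum cell by cell, constructs an $\epsilon$-net, bounds its size, takes a union bound, and arrives at an inequality with the error threshold on both sides. It resolves that inequality by taking the net to be no larger than the grid, which the assumptions do not imply.

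A later paper by the same authors~\cite{workshop} shortens the analysis to a union bound over the grid. This controls the error at grid points, but the passage to the whole domain is not supplied. Related uniform Monte Carlo bounds have been proved by covering, as for random features~\cite{rahimi}, or by Dudley's entropy bound~\cite[Proposition~A.1]{ballarin}.

A different idea comes from the work of Salem and Zygmund on random trigonometric polynomials~\cite{salem}; see also Kahane~\cite[Chapter~6]{kahane}. A regular function that is large somewhere is large on a set of known measure, so an average detects its supremum. Averaging over a random parameter also replaces the union bound in PAC-Bayesian analysis~\cite{mcallester}.

Here we apply this classical idea to MCNO. One uniform point of the domain serves twice: rounding it to the grid bounds the bias, and evaluating the error at it bounds the supremum. The benefit is a short and complete proof. We claim no new convergence rate.

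\medskip
\textbf{Contributions.}
\begin{itemize}
\item We prove a uniform error bound under the assumptions of~\cite{mcno}, using only Hoeffding's inequality at one point.
\item We deduce the inequality of~\cite{mcno} with its stated coefficient $3/2$, where the original argument ends with $3$.
\item We show by examples that the original statement needs a restriction on its constants.
\end{itemize}

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:bound} states the results and compares them with~\cite{mcno}. Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:conclusion} concludes. The entire proof of the main theorem is Appendix~A.

\section{Kernel Integrals in Neural Operators}\label{sec:setting}

We follow the conventions of the proof in~\cite{mcno}.

\subsection{Kernel Integral Operator}
The domain $D\subset\mathbb{R}^d$ is a union of $\Ng=h^{-d}$ closed, axis-parallel cubes of side $h$ with disjoint interiors. We call these cubes cells, and their centers form the grid. In particular $\Vol(D)=1$ and $h=\Ng^{-1/d}$. Fix a kernel $\kappa_\phi$ and a latent representation $v_t$, and put $f(x,y)=\kappa_\phi(x,y)v_t(y)$, so that
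\[
(\mathcal{K}_\phi v_t)(x)=\int_D f(x,y)\,dy .
\]
The proof in~\cite{mcno} treats $f$ as real valued. So do we, until Appendix~D extends the results to vectors.

\subsection{Monte Carlo Estimator}
Let $Y_1,\dots,Y_N$ be independent uniform grid points. The estimator and its error are
\begin{align*}
(\hat{\mathcal{K}}_{N,\phi}v_t)(x)&=\frac1N\sum_{i=1}^N f(x,Y_i),\\
\Err(x)&=(\hat{\mathcal{K}}_{N,\phi}v_t)(x)-(\mathcal{K}_\phi v_t)(x).
\end{align*}
Like~\cite{mcno,workshop}, we use Hoeffding's inequality~\cite{hoeffding}: if $\xi_1,\dots,\xi_N$ are i.i.d.\ with $|\xi_i|\le C$, then for $u>0$,
\begin{equation}\label{eq:hoeffding}
\Prob\Big(\Big|\frac1N\sum_{i=1}^N\xi_i-\E\xi_1\Big|>u\Big)\le 2e^{-Nu^2/(2C^2)}.
\end{equation}

\section{MC-type Neural Operator Error Bound}\label{sec:bound}

\subsection{Bounding the error with one random point}

\begin{assumption}[as in~\cite{mcno}]\label{ass}
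There are $C,L_x,L>0$ such that the following hold for all $x,x',y,y'\in D$.
\begin{enumerate}
\item Boundedness: $|f(x,y)|\le C$.
\item Lipschitz continuity in each variable:
\begin{align*}
|f(x,y)-f(x',y)|&\le L_x\|x-x'\|,\\
|f(x,y)-f(x,y')|&\le L\|y-y'\|.
\end{align*}
\end{enumerate}
\end{assumption}

Fix $N\ge1$ and $\delta\in(0,1)$. For $0<r\le h$ write
\[
\tau(r)=C\sqrt{\frac{2\big(d\log(1/r)+\log(2/\delta)\big)}{N}} .
\]

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold and fix $0<r\le h$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\sup_{x\in D}|\Err(x)|\le\sqrt{\frac d{12}}\,Lh+\tau(r)+2\sqrt d\,L_xr .
\end{equation}
\end{theorem}

The proof, in Appendix~A, rests on one observation. If the error is large somewhere, it is nearly as large on a cube of volume $r^d$, and a uniform point falls in that cube with probability $r^d$.

\subsection{Recovering the original inequality}
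Put $\tau_*=\tau(1/\Ng)$. Since $\Vol(D)=1$, Theorem~III.2 of~\cite{mcno} asserts that, with probability at least $1-\delta$,
\begin{equation}\label{eq:source}
\sup_{x\in D}|\Err(x)|\le C\,\frac{\sqrt d}{2}\,L\,\Ng^{-1/d}+\frac32\,\tau_* .
\end{equation}
The factor $C$ in the first term does not appear in the bias bound derived there, and we do not need it either.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold, together with any one of the conditions
\begin{itemize}
\item[(a)] $4\sqrt d\,L_x\le \Ng\,\tau_*$,
\item[(b)] $24\sqrt d\,L_x\le \Ng^2\,\tau_*$,
\item[(c)] $10L_x\le \Ng^{2-1/d}L$.
\end{itemize}
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:clean}
\sup_{x\in D}|\Err(x)|\le \frac{\sqrt d}{2}\,L\,\Ng^{-1/d}+\frac32\,\tau_* .
\end{equation}
In particular, if $C\ge1$ and $L\ge10L_x$, then \eqref{eq:source} holds with probability at least $1-\delta$ for every grid, every $N$ and every $\delta$.
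\end{corollary}

Assumption~\ref{ass} remains true when $C$ and $L$ are replaced by $\max\{C,1\}$ and $\max\{L,10L_x\}$. The last assertion therefore covers every integrand allowed in~\cite{mcno}. If the given constants are kept instead, condition (c) gives \eqref{eq:clean} on all sufficiently fine grids, for all $N$ and $\delta$.

\subsection{Comparison with the earlier arguments}
The proof in~\cite{mcno} introduces a threshold $s$ (called $t$ there) and a net of radius $\epsilon=s/(2L_x)$ with $M$ points. It bounds the stochastic error by $\frac32s$. It ends with $s=2\tau_*$, whereas \eqref{eq:source} corresponds to $s=\tau_*$. To obtain an explicit threshold it invokes $M\le\Ng$ and replaces $4L_x\diam(D)/s$ by $\Ng$ inside a logarithm. This step can be made into a hypothesis in two ways, and our results cover both.

The replacement itself amounts to assuming
\[
4L_x\diam(D)\le s\,\Ng .
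\]
On the unit cube $\diam(D)=\sqrt d$. With $r=1/\Ng$, the last two terms of \eqref{eq:main} then sum to at most $\tau_*+s/2\le\frac32s$, for either value of $s$. Appendix~C gives the same conclusion on every other domain.

Alternatively, assume literally that $M\le\Ng$, with $s\le2\tau_*$. Comparing volumes gives $\Ng(2\epsilon)^d\ge1$, that is, $L_xh\le s$. Hence (b) holds whenever $\Ng^{2-1/d}\ge48\sqrt d$. In dimension one this means $\Ng\ge48$. On coarser grids, Appendix~C still gives the coefficient $3$ reached in~\cite{mcno}.

Finally, $r=h$ gives the rate stated in~\cite{workshop} on all of $D$, since $\tau(h)=C\sqrt{2\log(2\Ng/\delta)/N}$ and the other two terms of \eqref{eq:main} are multiples of $h$.

\section{Counterexamples}\label{sec:examples}

Inequality \eqref{eq:source} cannot be proved for arbitrary constants satisfying Assumption~\ref{ass}. There are two separate obstructions. In both examples $D=[0,1]$, $v_t=1$ and $\kappa_\phi=f$.

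\subsection{A Kernel That Varies Rapidly in $x$}
Let $N\ge2$, $\Ng=N^2$ and $L=4N$. List the nonempty sets of at most $N$ grid points as $S_0,\dots,S_m$. Define
\[
f(k/m,y)=\min\{1,\,L\dist(y,S_k)\},\qquad 0\le k\le m,
\]
and interpolate linearly in $x$. Assumption~\ref{ass} holds with this $L$, with $C=1$ and with $L_x=m$.

Every sample forms one of the sets $S_k$, and the estimator vanishes at the corresponding point $x=k/m$. The function $f(k/m,\cdot)$ is nonnegative and equals $1$ outside a set of length at most $2N/L=1/2$. Thus $\sup_x|\Err(x)|\ge1/2$ for every sample. The right side of \eqref{eq:source} is
\[
\frac2N+\frac32\sqrt{\frac{2\log(2N^2/\delta)}{N}},
\]
which is below $0.27$ for $N=1000$ and $\delta=1/2$. It tends to zero as $N$ grows, so changing its numerical coefficients cannot repair the bound.

\subsection{A Kernel of Small Amplitude}
Fix a grid, let $L=1/(2h)$, and let $f(x,y)$ be $L$ times the distance from $y$ to the grid. Assumption~\ref{ass} holds with $C=1/4$ and any $L_x>0$. The estimator is $0$ and the integral is $1/8$. The right side of \eqref{eq:source} tends to $1/16$ as $N\to\infty$. Hence the leading factor $C$ cannot in general be kept when $C<1$, even for kernels independent of $x$.

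\section{Conclusion}\label{sec:conclusion}

The uniform error bound for MCNO follows from Hoeffding's inequality at a single random point. The argument works in every dimension and makes explicit the dependence on $L_x$ that the original statement omits. As in the proof in~\cite{mcno}, the kernel and the latent representation are fixed before sampling. A guarantee for parameters trained on the same sample would require a further argument.

\appendix

\subsection{\textbf{Proof of Theorem~\ref{thm}}}

\begin{proof}
Let $U$ be uniform on $D$ and independent of the sample, and put $b=\sqrt{d/12}\,Lh$.

\smallskip
\noindent\textbf{Bounding the bias:}
Let $Y$ be the center of the cell containing $U$. Then $Y$ is uniform on the grid and $U-Y$ is uniform on $[-h/2,h/2]^d$. For each $x\in D$,
\[
|\E\,\Err(x)|=\big|\E[f(x,Y)-f(x,U)]\big|\le L\sqrt{\E\|U-Y\|^2}=b .
\]

\noindent\textbf{Bounding the supremum:}
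By \eqref{eq:hoeffding}, each fixed $x\in D$ satisfies
\[
\Prob\big(|\Err(x)|>b+\tau(r)\big)\le\delta r^d .
\]
By independence, the same holds with $U$ in place of $x$.

Suppose that a sample violates \eqref{eq:main} at a point $x_0$. As $r\le h$, some cube of side $r$ contains $x_0$ and lies in the cell of $x_0$. This cube has diameter $\sqrt d\,r$ and $\Err$ is $2L_x$-Lipschitz, so $|\Err|>b+\tau(r)$ throughout it. Given the sample, $U$ falls in the cube with probability $r^d$. Therefore
\[
r^d\,\Prob\big(\text{\eqref{eq:main} fails}\big)\le\Prob\big(|\Err(U)|>b+\tau(r)\big)\le\delta r^d .
\]
Dividing by $r^d$ completes the proof.
\end{proof}

\subsection{\textbf{Proof of Corollary~\ref{cor}}}

\begin{proof}
Under (a), take $r=1/\Ng$. Then $\tau(r)=\tau_*$, and the last term of \eqref{eq:main} is at most $\tau_*/2$. Under (b) or (c), take $r=1/\Ng^2$. Then $\tau(r)\le\sqrt2\,\tau_*$, and the last term is at most $\tau_*/12$ or $\sqrt d\,Lh/5$, respectively. In each case \eqref{eq:clean} follows, because
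\[
\sqrt2+\frac1{12}<\frac32,\qquad \frac1{\sqrt{12}}+\frac15<\frac12 .
\]
Finally, $L\ge10L_x$ implies (c), and \eqref{eq:clean} implies \eqref{eq:source} when $C\ge1$.
\end{proof}

\subsection{Other choices of the random point}

This subsection is needed only for the comparison in Section~\ref{sec:bound}. The second step of Appendix~A applies to any point $U$ independent of the sample. If $U$ lies within distance $\epsilon$ of each fixed $x_0\in D$ with probability at least $r^d$, that step gives \eqref{eq:main} with last term $2L_x\epsilon$.

First let $U$ be uniform on the convex hull $H$ of $D$. Extend $f$ to $H\times D$ by a truncation of McShane's formula~\cite{mcshane},
\[
\min\Big\{C,\ \min_{z\in D}\big[f(z,y)+L_x\|x-z\|\big]\Big\}.
\]
This agrees with $f$ for $x\in D$ and takes values in $[-C,C]$. Taking minima preserves both Lipschitz constants, so the pointwise estimates of Appendix~A hold on $H$. The set $x_0+r(H-x_0)\subset H$ contains $x_0$, has probability $r^d$, and has diameter $r\diam(D)$. Hence the last term of \eqref{eq:main} may be replaced by $2\diam(D)L_xr$.

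Next suppose that an $\epsilon$-net of $D$ with at most $\Ng$ points is given, where $\epsilon=s/(2L_x)$ and $s\le2\tau_*$. Taking $U$ uniform on it and $r=1/\Ng$ gives the bound $b+\tau_*+s\le b+3\tau_*$.

\subsection{Vector-valued features}

Let $f$ take values in $\mathbb{R}^{d_v}$, with $|\cdot|$ the Euclidean norm. Appendices~A and~B apply unchanged once \eqref{eq:hoeffding} is known for vectors. We verify this with the hyperbolic cosine, as in Pinelis~\cite{pinelis}, and a dimension reduction in the spirit of~\cite{kallenberg}.

Let $\xi$ be a random vector with $|\xi|\le c$, and fix a vector $a$. Write $a-\E\xi=\rho w$ with $\rho\ge0$ and $|w|=1$. Choose a random $\eta\in\{-c,c\}$ with $\E[\eta\mid\xi]=\langle w,\xi\rangle$. Then $\rho+\E\eta=\langle w,a\rangle$ and
\[
|a+\xi-\E\xi|^2\le\rho^2+2\rho\langle w,\xi\rangle+c^2=\E[(\rho+\eta)^2\mid\xi].
\]
The function $z\mapsto\cosh\sqrt z$ is increasing and convex on $[0,\infty)$, by its power series. Jensen's inequality and Hoeffding's lemma~\cite{hoeffding}, in the form $\E e^{\pm(\eta-\E\eta)}\le e^{c^2/2}$, give
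\begin{align*}
\E\cosh|a+\xi-\E\xi|&\le\E\cosh(\rho+\eta)\\
&\le e^{c^2/2}\cosh\langle w,a\rangle\le e^{c^2/2}\cosh|a| .
\end{align*}
Apply this successively to $\lambda\xi_1,\dots,\lambda\xi_N$, with $\lambda>0$ and $c=\lambda C$. For $S=\sum_i(\xi_i-\E\xi_i)$ we obtain $\E\cosh(\lambda|S|)\le e^{N\lambda^2C^2/2}$. By Markov's inequality,
\[
\Prob(|S|>Nu)\le2e^{-\lambda Nu+N\lambda^2C^2/2},
\]
and $\lambda=u/C^2$ gives \eqref{eq:hoeffding}.

\end{document}
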